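# A Cube-Root Tracking Limit for Adaptive Mixtures Based on Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a linear mixture of $m$ filters can follow a changing sparse combination when its weights are trained by a constant-step Bregman update, with a freely chosen divergence and no active inequality constraint. We assume independent samples, bounded inputs with a fixed well-conditioned correlation matrix, and a desired signal with bounded fourth moment. The optimal combination has $l_1$ norm at most one and $l_1$ variation at most two over any $T$ samples. We prove that every such update has worst-case steady-state excess mean-square error at least a constant times $\min\{1,(m/T^2)^{1/3}\}$, even if at most one constituent is useful at a time. The same bound holds for every filter whose weights are a symmetric function of its past input–error pairs. For $\sqrt m\,\ln^{3/2}m\lesssim T\lesssim m^2/\ln^3m$, we attain the bound up to a constant by adding an Itakura–Saito term to the relative entropy. In this range, the exponentiated gradient update with an enlarged radius is optimal among all Bregman updates within a factor $O(\ln^{1/3}m)$.

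**Keywords:** Adaptive mixture, Bregman divergence, exponentiated gradient, tracking, lower bound.

## 1 Introduction

In this paper, we study the best tracking performance available from the choice of a Bregman divergence in an adaptive mixture. A mixture combines the outputs of $m$ constituent filters, and its weights must adapt because the useful constituents change over time [2]. Donmez, Inan and Kozat [1] derive weight updates from Bregman divergences and give an approximate transient analysis of two of them, the normalized and unnormalized exponentiated gradient updates (EG and EGU). Their simulations show that, at equal final error, EG learns a sparse combination faster than the LMS algorithm. This raises three questions. How large can the gain be? Does it persist when the combination keeps changing? Would another divergence do better?

For a fixed sparse target, the loss bounds of EG depend on $m$ only logarithmically [3]. Approximate mean-square analyses of EG and related updates appear in [4,5], and the tracking behavior of a proportionate algorithm is analyzed in [6]. The logarithmic dependence survives changes of the target if the weights are kept away from zero by an additional mixing or projection step [7,8]. These results concern particular algorithms, and do not say what a suitable divergence could achieve without that step.

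The closest impossibility result we know is due to Jacobsen and Cutkosky [9]; see also [10]. They show that a class of odd, monotone functions of the accumulated gradient has poor dynamic regret on one-dimensional adversarial linear losses. Their obstruction does not apply to the square loss, where the error is fed back: LMS has this form and tracks well in low dimension. The obstruction found here is caused by noise and dimension.

Let $u$ bound the $l_1$ norm of the optimal combination, and let $\nu=u/T$ measure its rate of change. Under the independence, boundedness and conditioning assumptions of Section 2, our main contributions are as follows:

- We prove that every Bregman update has worst-case steady-state excess error $\Omega(\min\{1,u^2,(m\nu^2)^{1/3}\})$. The proof uses neither convexity nor smoothness, and covers every filter that ignores the order of its past input–error pairs.
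- We give a divergence with error $O((m\nu^2)^{1/3})$ for $u\sqrt m\ln^{3/2}m\lesssim T\lesssim m^2/(u^2\ln^3m)$. In this range, EG with a suitable radius loses at most a factor $O(\ln^{1/3}m)$.
- We describe the transient. In the same range, over a horizon $N\gtrsim T+m\ln N$, the best error grows like $\nu\sqrt N$, up to logarithms, until it saturates at its steady-state value.

Thus the logarithmic dependence on $m$ that motivates EG cannot be carried into steady-state tracking by any choice of divergence.

The paper is organized as follows. Section 2 gives the signal model. Section 3 defines the algorithms and states the results, and Section 4 proves them. Section 5 compares Bregman updates with LMS and with fixed-share EG. Section 6 concludes.

## 2 System Description

### 2.1 Notation

Vectors are real columns, $w^{(i)}$ is the $i$th entry of $w$, and $[v;w]$ denotes concatenation. We write $\|\cdot\|$ for the $l_2$ norm, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for total variation distance, with values in $[0,1]$. Throughout, $m\ge2$ and $L=\ln(2m)$. The constants $c,c_i,C$ are positive and absolute, while $C_\kappa$ depends only on the parameter $\kappa$ below.

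### 2.2 System Description

At time $t$, the vector $x_t\in\mathbb R^m$ holds the constituent outputs and $y_t$ is the desired signal. The weight vector $w_t$ depends on earlier samples, and the error is $e_t=y_t-w_t^Tx_t$. An affinely constrained mixture reduces to this form with $m-1$ inputs by subtracting the last constituent output from all the signals [1].

A *source* is a sequence of independent pairs $(x_t,y_t)$ for which $R=E[x_tx_t^T]$ is invertible and does not depend on $t$. Independence is the usual idealization of adaptive filter theory [11]. The optimal combination and the excess mean-square error are
$$w_t^o=R^{-1}E[x_ty_t],\qquad \zeta_t=E\big[(w_t-w_t^o)^TR(w_t-w_t^o)\big].$$

Fix $u>0$, $\kappa\ge1$ and an integer $T\ge2$, and put $\nu=u/T$. We consider all sources such that, for all $t$ and $r$,
$$\|x_t\|_\infty\le1,\quad R\succeq \kappa^{-1}I,\quad Ey_t^2\le1,\quad Ey_t^4\le3,$$
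$$\|w_t^o\|_1\le u,\qquad \sum_{t=r}^{r+T-1}\|w_{t+1}^o-w_t^o\|_1\le2u. \tag{1}$$
This class includes both slow drift and an abrupt change every $T$ samples. The transient and steady-state tracking errors of a filter are
$$J_N=\sup_{\text{sources}}\frac1N\sum_{t=1}^N\zeta_t,\qquad J=\limsup_{N\to\infty}J_N .$$
The filter may be designed with knowledge of $m,u,T,\kappa$ and, when we study $J_N$, of $N$.

## 3 Adaptive Mixture Algorithms

### 3.1 General Bregman Updates

Let $d_\psi$ be the Bregman divergence of a strictly convex function $\psi$ that is differentiable in the interior of its domain. Let $\mathcal Z$ be an affine space and $M$ a matrix. A *Bregman update* is
$$z_{t+1}=\arg\min_{z\in\mathcal Z}\big\{d_\psi(z,z_t)-\mu e_tx_t^TMz\big\},\qquad w_t=Mz_t, \tag{2}$$
where the iterates are required to lie in the interior of the domain of $\psi$. This covers LMS and the EG and EGU updates of [1]. Define
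$$\theta_t=\sum_{r<t}e_rx_r .$$
Adding the optimality conditions of (2) shows that $\nabla\psi(z_t)-\nabla\psi(z_1)-\mu M^T\theta_t$ is normal to $\mathcal Z$. By strict convexity, $\theta_t$ determines $z_t$. Hence Bregman updates belong to both of the following classes.

- A filter is *accumulating* if $w_t=f_t(\theta_t)$ for arbitrary Borel functions $f_t$.
- A filter is *order-blind* if $w_t$ is a Borel function of $t$ and the multiset $\{(x_r,e_r):r<t\}$.

The first class includes dual averaging with arbitrary deterministic time-varying regularizers. The second is larger. It also includes rules that use sums of squared gradients, and the linearized multiplicative updates analyzed in [1]. Leakage, fixed sharing and projection steps generally take a filter outside both classes.

**Theorem 1.** *For all $m\ge2$, $T\ge2$, $u>0$ and $\kappa\ge1$, the following hold.*

*(a) If $N\ge C(T+m\ln N)$, every accumulating filter satisfies*
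$$J_N\ge c\min\Big\{1,\ u^2,\ \nu\sqrt{N/\ln N},\ (m\nu^2)^{1/3}\Big\}.$$

*(b) Every order-blind filter satisfies*
$$\liminf_{N\to\infty}J_N\ge c\min\big\{1,\ u^2,\ (m\nu^2)^{1/3}\big\}.$$

*Both bounds already hold over sources with white binary inputs and at most one nonzero optimal weight at each time.*

The intuition is as follows. To keep its error at $\varepsilon$ in the presence of noise, the filter must let a typical coordinate of $\theta_t$ spread over a range of order $\sqrt{m/\varepsilon}$. A constituent that becomes useful must cross this range before its weight responds, which costs $\nu\sqrt{m/\varepsilon}$ per sample. The two errors balance at $\varepsilon=(m\nu^2)^{1/3}$.

### 3.2 Relative Entropy with a Barrier

Let $z=[z^+;z^-]\in\mathbb R_+^{2m}$ have entries summing to a *radius* $U$, and let $w=z^+-z^-$. For $\eta>0$ and $K\ge0$, define
$$d(z,\tilde z)=\frac1\eta\sum_jz^{(j)}\ln\frac{z^{(j)}}{\tilde z^{(j)}}+K\sum_j\Big(\frac{z^{(j)}}{\tilde z^{(j)}}-1-\ln\frac{z^{(j)}}{\tilde z^{(j)}}\Big).$$
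Starting with all entries equal to $\alpha=U/(2m)$, update on this simplex by
$$z_{t+1}=\arg\min_z\big\{d(z,z_t)-e_tz^T[x_t;-x_t]\big\}. \tag{3}$$
For $K=0$, this is EG with learning rate $\eta$. The second term of $d$ is the Itakura–Saito divergence, generated by the logarithmic barrier. Combining entropy with this barrier is an idea from the bandit literature [12].

**Theorem 2.** *The update (3) has the following guarantees.*

*(a) Let $N\ge T$ and $32\nu\sqrt{NL}\le1$. With $K=0$, $U=32\nu N$ and $\eta=\sqrt{L/N}$, we have $J_N\le192\,\nu\sqrt{NL}$.*

*(b) Let $\varepsilon_1=(m\nu^2L)^{1/3}+(u\nu L)^{1/2}\le1$. With $K=0$, $U=32\max\{u,\kappa\nu m/\varepsilon_1\}$ and $\eta=\varepsilon_1/U$, we have $J\le C_\kappa\varepsilon_1$.*

*(c) Let $\varepsilon_0=(m\nu^2)^{1/3}$, and suppose that*
$$(256\kappa L)^{3/2}u\sqrt m\ \le\ T\ \le\ \frac{m^2}{u^2L^3}. \tag{4}$$
*With $K=128\kappa$, $U=32\kappa\sqrt{m\varepsilon_0}$ and $\eta=L\sqrt{\varepsilon_0/m}$, we have $J\le C_\kappa\varepsilon_0$.*

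**Corollary.** *In the range (4), the infimum of $J$ over all Bregman updates is*
$$\min\big\{u^2,\ (mu^2/T^2)^{1/3}\big\}$$
*up to factors depending only on $\kappa$. The infimum over all order-blind filters has the same order. The infimum over EG updates exceeds it by a factor of at most $C_\kappa L^{1/3}$.*

*Proof.* In the range (4), we have $\varepsilon_0\le1/(256\kappa L)$ and $\varepsilon_1\le2L^{1/3}\varepsilon_0\le1$. Apply Theorems 1 and 2. For the term $u^2$, note that EG has $\zeta_t\le(u+U)^2$, and let $U\to0$. ∎

## 4 Transient and Steady-State Analysis

We first prove the lower bound and then analyze the update (3).

### 4.1 Lower Bound

#### 4.1.1 Switching Sources

Put $a=\min\{u,1\}/2$ and $\sigma^2=1-a^2\ge3/4$. Let $x_t$ be uniform on $\{\pm1\}^m$, and let $n_t\sim\mathcal N(0,\sigma^2)$ be independent of it. A *switching source* assigns one of the following types to each sample.

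- **$i$-active:** $y_t=ax_t^{(i)}+n_t$. Then $w_t^o$ is $a$ times the $i$th unit vector.
- **Quiet:** $y_t=a\epsilon_t+n_t$, where $\epsilon_t$ is an independent uniform sign. Then $w_t^o=0$.

In both cases, $y_t$ has the same symmetric density $p$, with $Ey_t^2=1$ and $Ey_t^4\le3$. Only its relation to the inputs changes. The likelihood ratio of an $i$-active sample with respect to a quiet one is
$$1+x^{(i)}\tanh(ay/\sigma^2). \tag{5}$$

Write $\xi_t=(x_t,e_t)$. The *state* $S_t$ is $\theta_t$ in case (a) of Theorem 1, and the multiset $\{\xi_r:r<t\}$ in case (b). In both cases, $S_{t+1}$ is a function of $t$, $S_t$ and $(x_t,y_t)$. We may assume that all $\zeta_t$ under consideration are finite.

In case (a), let $n_0=4m$, and let $A$ be the event that $x_1,\dots,x_{n_0}$ span $\mathbb R^m$. A uniform sign vector lies in a given proper subspace with probability at most $1/2$. The mean time to span is therefore at most $2m$, and $P(A)\ge1/2$. In case (b), let $n_0=0$ and let $A$ be the sure event. We write $E_A$ for expectation given $A$, so that $E_AX\le2EX$ for $X\ge0$.

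Fix a switching source and a horizon $N\ge4m$. Let $\mathcal T$ be the set of quiet times in $(n_0,N]$.

#### 4.1.2 Entropy Balance

Let $P$ be the law of $(\xi_1,\dots,\xi_N)$. Let $Q$ be the reference law under which all $x_t$ and $e_t$ are independent, $x_t$ is uniform, and $e_t$ has density $p$ at quiet times and law $\mathcal N(0,\sigma^2)$ at active times.

Under $P$, given the inputs and the earlier errors, $e_t$ has its reference law shifted by $x_t^T(w_t^o-w_t)$. A shift by $h$ costs at most $h^2/(2\sigma^2)$ in relative entropy. For the Gaussian mixture $p$, this follows from joint convexity. The inputs have the same law under $P$ and $Q$, so the chain rule gives
$$\mathrm{KL}\big(P(\cdot|A)\,\|\,Q(\cdot|A)\big)\le\frac43\sum_{t\le N}\zeta_t. \tag{6}$$

The next lemma says that if the error is small, the state retains little information about the latest sample. It is in the spirit of the entropy method for random walks on groups [13]. We use the Donsker–Varadhan inequality
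$$E_PF\le\mathrm{KL}(P\|Q)+\ln E_Qe^F \tag{7}$$
and, in case (b), the method of types [14].

**Lemma 1.** *For $t\in\mathcal T$, let $G_t(S,\xi)$ be bounded Borel functions with $E_Q\exp G_t(S,\xi_t)\le1$ for every fixed $S$. In case (b), assume also that they depend on $\xi$ only through a common Borel map $\xi\mapsto\hat\xi$ into a finite set $\mathcal A$. Then*
$$\sum_{t\in\mathcal T}E_AG_t(S_{t+1},\xi_t)\le3\sum_{t\le N}\zeta_t+r_N,$$
*where $r_N=3m\ln N$ in case (a) and $r_N=|\mathcal A|\ln(N+1)$ in case (b).*

*Proof.* Let $\Sigma=\sum_{t\in\mathcal T}G_t(S_{t+1},\xi_t)$.

(a) Under $Q(\cdot|A)$, the vector $\theta_{n_0+1}$ has a density bounded by one. To see this, condition on the inputs, select $m$ of them that form a basis, and condition on the errors at the other times. The remaining $m$ errors are independent with densities bounded by one, and the determinant of the basis is a nonzero integer.

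Let $\chi(\theta)=(2N)^{-m}\exp(-\|\theta\|_1/N)$, which is a probability density. For fixed later samples, the map $\theta_{n_0+1}\mapsto\theta_{N+1}$ is a translation. Hence
$$E_Q\big[\chi(\theta_{N+1})e^\Sigma\,\big|\,A\big]\le\int\chi(\theta)\,E_Q\prod_{t\in\mathcal T}\exp G_t\Big(\theta-\sum_{t<r\le N}e_rx_r,\ \xi_t\Big)\,d\theta\le1 .$$
For the last inequality, integrate the $\xi_t$ in increasing order of $t$. The first argument of $G_t$ involves only later samples, so each factor integrates to at most one.

By (6) and (7),
$$E_A\Sigma\le\frac43\sum_{t\le N}\zeta_t+m\ln(2N)+\frac{E_A\|\theta_{N+1}\|_1}{N} .$$
We have $\|\theta_{N+1}\|_1\le m\sum_{t\le N}|e_t|$ and $E_A|e_t|\le1+Ee_t^2\le2+\zeta_t$. The last term is thus at most $2m+\sum_{t\le N}\zeta_t$. The claim follows since $N\ge8$.

(b) List $\mathcal T$ as $t_1<\dots<t_n$. Let $q$ be the law of $\hat\xi_{t_k}$ under $Q$, and let $\hat q_k$ be the empirical law of $\hat\xi_{t_1},\dots,\hat\xi_{t_k}$. Let $\mathcal G_k$ be generated by the multiset $\{\xi_{t_1},\dots,\xi_{t_k}\}$ together with each sample at any other time. These $\sigma$-fields decrease with $k$, and $S_{t_k+1}$ is $\mathcal G_k$-measurable.

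By exchangeability under $Q$, the conditional law of $\hat\xi_{t_k}$ given $\mathcal G_k$ is $\hat q_k$. Therefore
$$Y_k=\exp\big(G_{t_k}(S_{t_k+1},\xi_{t_k})\big)\,\frac{q(\hat\xi_{t_k})}{\hat q_k(\hat\xi_{t_k})}$$
is $\mathcal G_{k-1}$-measurable and satisfies $E_Q[Y_k|\mathcal G_k]\le1$.

The product $\pi=\prod_kq(\hat\xi_{t_k})/\hat q_k(\hat\xi_{t_k})$ is the multinomial probability of the observed type $\hat q_n$, and is $\mathcal G_n$-measurable. Successive conditioning gives
$$E_Qe^\Sigma=E_Q\Big[\pi^{-1}\prod_kY_k\Big]\le E_Q\pi^{-1}\le(N+1)^{|\mathcal A|},$$
since $E_Q\pi^{-1}$ counts the possible types. Now apply (6) and (7). ∎

#### 4.1.3 Sensitivity to One Sample

For $t\in\mathcal T$, consider the law of $S_{t+1}$ given $A$. Let $\delta_{t,i}$ be the total variation distance by which this law changes when sample $t$ alone is made $i$-active. Put $\delta_t=m^{-1}\sum_i\delta_{t,i}$.

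**Lemma 2.** *For $0<\lambda\le1/2$,*
$$\frac1N\sum_{t\in\mathcal T}\delta_t\le\frac a{\sqrt m}\Big[\frac1{\lambda N}\Big(4\sum_{t\le N}\zeta_t+r_N\Big)+3\lambda\Big].$$
*In case (b), the size of the alphabet in $r_N$ depends only on $m$, $a$ and $\lambda$.*

*Proof.* Let $g(y)=(\sigma^2/a)\tanh(ay/\sigma^2)$, which is odd, bounded and $1$-Lipschitz. By (5),
$$\delta_{t,i}=\frac a{2\sigma^2}E_A\Big|E_A\big[x_t^{(i)}g(y_t)\,\big|\,S_{t+1}\big]\Big|.$$
Let $v_t^{(i)}(S_{t+1})\in\{\pm1\}$ be the sign of the inner expectation, and put $X_t(S,x)=v_t(S)^Tx/\sqrt m$. Since $2\sigma^2\ge1$,
$$\delta_t\le\frac a{\sqrt m}E_A\big[X_t(S_{t+1},x_t)\,g(y_t)\big]. \tag{8}$$

Let $\hat g$ be $g$ rounded toward zero to a multiple of $\lambda/\sqrt m$. It is odd, takes finitely many values, and satisfies $|\hat g(e)|\le|e|$. Put $\hat\xi=(x,\hat g(e))$ and
$$G_t(S,\xi)=\lambda X_t\hat g(e)+\tfrac12\lambda^2X_t^2-2\lambda^2 .$$

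We check the hypothesis of Lemma 1. If $e$ has density $p$ and $h\in\mathbb R$, symmetry gives
$$E\exp(h\hat g(e))=E\cosh(h\hat g(e))\le E\cosh(he)\le\exp(h^2/2).$$
For fixed $S$, the variable $X_t$ is a normalized sum of independent signs, so it is sub-Gaussian with variance factor one. Hence
$$E_Q\exp G_t(S,\xi_t)\le e^{-2\lambda^2}E_Q\exp(\lambda^2X_t^2)\le e^{-2\lambda^2}(1-2\lambda^2)^{-1/2}\le1 .$$

Finally, $y_t=e_t+w_t^Tx_t$ and $|X_t|\le\sqrt m$, so
$$\lambda X_tg(y_t)\le\lambda X_t\hat g(e_t)+\lambda^2+\lambda|X_t||w_t^Tx_t|\le G_t+3\lambda^2+\tfrac12(w_t^Tx_t)^2 .$$
At a quiet time, $E_A(w_t^Tx_t)^2\le2\zeta_t$. Sum over $\mathcal T$ and apply Lemma 1 and (8). ∎

#### 4.1.4 Proof of Theorem 1

**Parameters.** Let
$$\varepsilon_*=\min\big\{a^2,\ \nu\sqrt{N/\ln N},\ (m\nu^2)^{1/3}\big\},$$
omitting the middle term in case (b). Suppose that $J_N\le\varepsilon=c_0\varepsilon_*$, where $c_0\le1$ is a small constant chosen below.

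Put $\rho=3m\ln N/N$ in case (a) and $\rho=\varepsilon$ in case (b). Let $\gamma=\varepsilon+\rho$ and $\lambda=\sqrt\gamma$. Taking $c_0$ small and $C$ large ensures $\gamma\le10^{-6}$. In case (b), take $N$ so large that $r_N/N\le\rho$. Lemma 2 then shows that every switching source satisfying (1) obeys
$$\frac1N\sum_{t\in\mathcal T}\delta_t\le7a\sqrt{\gamma/m}. \tag{9}$$

Define
$$T_0=\max\{2,\lceil aT/u\rceil\},\qquad\tau=\Big\lfloor\min\Big\{\frac{T_0}2,\frac{\sqrt{m/\gamma}}{1400a}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{T_0}{2\tau}\Big\rfloor .$$
Then $T_0\le T$, $\tau\ge1$ and $\ell\tau\ge T_0/4$.

**A random source.** Divide time into frames of $3T_0$ samples. Independently for each frame, draw $i$ uniformly from $\{1,\dots,m\}$ and $j$ uniformly from $\{0,\dots,2\ell-1\}$. The frame is quiet for its first $T_0+j\tau$ samples and $i$-active afterwards.

Switches have $l_1$ size $a$ and are at least $T_0$ samples apart. Since $a\lceil T/T_0\rceil\le2u$, every realization satisfies (1). Let $\mathbb E$ denote the average over these draws.

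**One frame.** Consider a frame contained in $(n_0,N]$, and fix the draws in earlier frames. *Slot $j$* consists of samples $T_0+j\tau+1,\dots,T_0+(j+1)\tau$ of the frame. For $t$ in one of the slots $0,\dots,\ell-1$, let $\tilde\delta_t$ be the value of $\delta_t$ when the source stays quiet through all these slots. It does stay quiet with probability $1/2$, so
$$\sum_{t\in\text{ slots }0,\dots,\ell-1}\tilde\delta_t\le2\,\mathbb E\sum_{t\in\text{frame}\cap\mathcal T}\delta_t. \tag{10}$$

Now let $j<\ell$, and let $t$ lie in slot $j$. Compare the law of $S_t$, given $A$, under two sources: one becomes $i$-active at the start of slot $j$, and the other stays quiet. Pass from the first to the second by delaying the onset one sample at a time. Delaying it from $r$ to $r+1$ changes the law of $S_{r+1}$ by exactly the sensitivity $\delta_{r,i}$ of the quiet source. The later transitions coincide and cannot increase total variation. Averaged over $i$, the distance between the two laws is therefore at most $\sum_{r\in\text{slot }j}\tilde\delta_r$.

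The $m$ balls of radius $a/2$ centered at $a$ times the unit vectors are disjoint. Under the quiet source, $w_t$ lies in the $i$th ball with probability at most $1/m\le1/2$ on average over $i$. Under the active source, being outside that ball costs at least $a^2/4$. Since $P(A)\ge1/2$, the average of $\zeta_t$ over $i$ is at least
$$\frac{a^2}8\Big(\frac12-\sum_{r\in\text{slot }j}\tilde\delta_r\Big).$$
Sum over the $\tau$ times in slot $j$, weight each $j<\ell$ by its probability $1/(2\ell)$, and use (10). This gives
$$\mathbb E\sum_{t\in\text{frame}}\zeta_t\ge\frac{\tau a^2}{16}\Big(\frac12-\frac2\ell\,\mathbb E\sum_{t\in\text{frame}\cap\mathcal T}\delta_t\Big).$$

**All frames.** For $N\ge8m+12T$, at least $N/(6T_0)$ frames lie in $(n_0,N]$. Summing over them, and using (9) and $1/\ell\le4\tau/T_0$, we obtain
$$\varepsilon\ge\frac{\tau a^2}{192T_0}\Big(1-672\,\tau a\sqrt{\gamma/m}\Big)\ge\frac{\tau a^2}{384T_0}\ge c_1\min\Big\{a^2,\frac a{T_0}\sqrt{\frac m\gamma}\Big\}.$$
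Either $a/T_0\ge\nu/2$, or $T_0=2$ and the minimum equals $a^2$. In both cases,
$$\varepsilon\ge c_2\min\big\{a^2,\ \nu\sqrt{m/\gamma}\big\}.$$

Now $\gamma\le2\max\{\varepsilon,\rho\}$. By the definition of $\varepsilon_*$, we have $\nu\sqrt{m/\varepsilon}\ge\varepsilon_*$ and $\nu\sqrt{m/\rho}\ge\varepsilon_*/\sqrt3$. Hence $\varepsilon\ge c_3\varepsilon_*$, where $c_3$ does not depend on $c_0$. Choosing $c_0<c_3$ gives a contradiction. ∎

### 4.2 Upper Bounds

#### 4.2.1 A General Estimate

The divergence in (3) is generated by
$$\psi(z)=\sum_j\Big(\frac{z^{(j)}}\eta-K\Big)\ln\frac{z^{(j)}}\alpha .$$
On the simplex, $\psi$ attains its minimum value $0$ at the uniform vector. The iterates are positive, and their optimality conditions give
$$\nabla\psi(z_t)=[\theta_t;-\theta_t]-\beta_t\mathbf 1 \tag{11}$$
for scalars $\beta_t$. Thus $w_t=\nabla\Phi(\theta_t)$, where
$$\Phi(\theta)=\max_z\big\{\theta^T(z^+-z^-)-\psi(z)\big\}$$
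is convex and $\Phi(0)=0$. Evaluating at the midpoint of the uniform vector and a suitable vertex gives
$$\Phi(\theta)\ge\tfrac U2\|\theta\|_\infty-B,\qquad B=UL/\eta+2mK. \tag{12}$$

Let $\Delta_t=\Phi(\theta_{t+1})-\Phi(\theta_t)-e_tw_t^Tx_t$. By (11),
$$\Delta_t=\max_z\big\{e_t[x_t;-x_t]^T(z-z_t)-d(z,z_t)\big\}. \tag{13}$$
Write $\hat\zeta_t=(w_t-w_t^o)^TR(w_t-w_t^o)$. Conditionally on the past, $e_tx_t$ has mean $R(w_t^o-w_t)$, and $e_t^2$ has mean at most $1+\hat\zeta_t$.

**Lemma 3.** *Suppose that $E\Delta_t\le\zeta_t/2+b$ for every source and every $t$, where $b\ge0$. Let $N\ge T$.*

*(i) If $U\ge32\nu N$, then $J_N\le4B/N+4b$.*

*(ii) If $U\ge32\max\{u,\kappa\nu m\}$, then $J_N\le6B/N+12b+64\nu(B+\kappa m)/U$.*

*Proof.* We start with the usual potential argument [3,8]. Put
$$D_t=E\big[\Phi(\theta_t)-\theta_t^Tw_t^o\big]+B,\qquad\nu_t=\|w_{t+1}^o-w_t^o\|_1 .$$
In both cases $U\ge32u$. Thus $D_1=B$, and (12) gives $D_t\ge(U/4)E\|\theta_t\|_\infty$. Consequently,
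$$D_{t+1}\le D_t-\frac{\zeta_t}2+b+\nu_tE\|\theta_{t+1}\|_\infty\le D_t-\frac{\zeta_t}2+b+\frac{4\nu_t}UD_{t+1}. \tag{14}$$
If $\sum_{k=r}^t4\nu_k/U\le1/2$, iterating (14) gives
$$D_{t+1}\le2\big(D_r+(t-r+1)b\big). \tag{15}$$

(i) By (1), $\sum_{t\le N}\nu_t\le4\nu N$. Hence $\sum_{t\le N}4\nu_t/U\le1/2$, and (15) gives $D_{t+1}\le2(B+Nb)$ for $t\le N$. Summing (14) yields $\frac12\sum_{t\le N}\zeta_t\le2(B+Nb)$.

(ii) We need a bound on the size of the state that does not grow with $N$. We measure it in the $R^{-1}$ norm, as Flammarion and Bach do for dual averaging [15]. Since $x_t^TR^{-1}x_t\le\kappa m$,
$$E\theta_{t+1}^TR^{-1}\theta_{t+1}\le E\theta_t^TR^{-1}\theta_t-2E\theta_t^T(w_t-w_t^o)+\kappa m(1+\zeta_t).$$
Convexity and $\Phi(0)=0$ give $\theta_t^Tw_t\ge\Phi(\theta_t)$. Summing over $t$, we find
$$\sum_{t\le N}D_t\le NB+\frac{\kappa m}2\Big(N+\sum_{t\le N}\zeta_t\Big). \tag{16}$$

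Divide time into windows of length $T$. Two adjacent windows carry variation at most $4u$, so (15) applies across them. For $t$ in a window other than the first, average (15) over $r$ in the preceding window:
$$D_{t+1}\le\frac2T\sum_rD_r+4Tb .$$
In the first window, $D_{t+1}\le2B+4Tb$. Each window carries variation at most $2u$, and at most $2N/T$ windows meet $[1,N]$. Hence
$$\sum_{t\le N}\nu_tD_{t+1}\le4uB+4\nu\sum_{t\le N}D_t+16ubN .$$
Sum (14), and insert this bound and (16). Using $U\ge32u$, we obtain
$$\frac12\sum_{t\le N}\zeta_t\le\frac32B+3bN+\frac{16\nu N}U(B+\kappa m)+\frac{8\kappa\nu m}U\sum_{t\le N}\zeta_t .$$
The last coefficient is at most $1/4$, which proves (ii). ∎

#### 4.2.2 Relative Entropy

Let $K=0$. Pinsker's inequality gives $d(z,z_t)\ge\|z-z_t\|_1^2/(2\eta U)$, so (13) yields $\Delta_t\le\eta Ue_t^2/2$. If $\eta U\le1$, Lemma 3 applies with $b=\eta U/2$ and $B=UL/\eta$.

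With the parameters of Theorem 2(a), part (i) gives
$$J_N\le6U\sqrt{L/N}=192\nu\sqrt{NL}.$$

With those of Theorem 2(b), part (ii) gives
$$J\le6\eta U+64\nu L/\eta+64\kappa\nu m/U .$$
Here $\eta U=\varepsilon_1$ and $\kappa\nu m/U\le\varepsilon_1/32$. Also,
$$\frac{\nu L}\eta=32\max\Big\{\frac{u\nu L}{\varepsilon_1},\frac{\kappa m\nu^2L}{\varepsilon_1^2}\Big\}\le32\kappa\varepsilon_1 .$$
This proves Theorem 2(a) and (b). ∎

These two parts use $R\succeq\kappa^{-1}I$ only through $x_t^TR^{-1}x_t\le\kappa m$. They remain valid for strongly correlated constituents that satisfy this weaker condition.

#### 4.2.3 Relative Entropy with a Barrier

Take the parameters of Theorem 2(c). Condition (4) is equivalent to
$$\varepsilon_0\le\frac1{256\kappa L},\qquad uL\le\sqrt{m\varepsilon_0}.$$
It follows that $\eta U\le1/8$ and $U\ge32\max\{u,\kappa\nu m\}$. We bound $\Delta_t$ separately for small and large errors.

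**Small errors.** Suppose $|e_t|\le1/(4\eta)$. Define $h(q)=\min\{\eta q,q^2/K\}$ and $H_t=\sum_jh(z_t^{(j)})$.

Each summand of $\psi$ has second derivative $1/(\eta q)+K/q^2$ at $q$, and this is decreasing in $q$. Moving a coordinate from $q$ to $q+s$ therefore contributes at least $s^2/(8h(q))$ to its Bregman divergence when $|s|\le q$, and at least $|s|/(4\eta)$ when $|s|>q$. Maximizing (13) coordinate by coordinate gives
$$\Delta_t\le2e_t^2H_t .$$

By (11), the sum of the partial derivatives of $\psi$ at $z_t^{+(i)}$ and $z_t^{-(i)}$ is $-2\beta_t$ for every $i$. These derivatives are values of one increasing function. The point $q_0$ at which that function equals $-\beta_t$ thus lies between $z_t^{+(i)}$ and $z_t^{-(i)}$ for every $i$. Hence $mq_0\le U$, and
$$z_t^{\pm(i)}\le U/m+|w_t^{(i)}|\le\big(U/m+|w_t^{(i)}-w_t^{o(i)}|\big)+|w_t^{o(i)}| .$$
For $q_1,q_2\ge0$, considering which is larger shows that $h(q_1+q_2)\le4q_1^2/K+2\eta q_2$. Since $\|w_t-w_t^o\|^2\le\kappa\hat\zeta_t$,
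$$H_t\le\frac{16}K\Big(\frac{U^2}m+\kappa\hat\zeta_t\Big)+4\eta u .$$
We also have $H_t\le\eta U\le1/8$. With $K=128\kappa$, it follows that
$$E[2e_t^2H_t]\le E\big[2H_t+\hat\zeta_t/4\big]\le\frac{\zeta_t}2+\frac{U^2}{4m}+8\eta u .$$

**Large errors.** Suppose $|e_t|>1/(4\eta)$. Since $|w_t^Tx_t|\le U\le1/(8\eta)$, we have $|y_t|>1/(8\eta)$ and $|e_t|\le2|y_t|$. By (13), $\Delta_t\le2U|e_t|$. This event therefore contributes at most
$$4U(8\eta)^3Ey_t^4\le6144\,U\eta^3$$
to $E\Delta_t$.

**Conclusion of the proof.** Lemma 3(ii) applies with
$$b=\frac{U^2}{4m}+8\eta u+6144\,U\eta^3 .$$
We have $U^2/m=(32\kappa)^2\varepsilon_0$, $\eta u\le\varepsilon_0$ and $U\eta^3=32\kappa L^3\varepsilon_0^2/m$. Since $L^3/m$ is bounded, $b\le C_\kappa\varepsilon_0$. Finally,
$$\frac{\nu(B+\kappa m)}U=\Big(1+\frac{257}{32}\Big)\nu\sqrt{m/\varepsilon_0}=\frac{289}{32}\,\varepsilon_0 .$$
This proves Theorem 2(c). ∎

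## 5 Comparison of the Algorithms

We now take $u=1$, the scale of a convex combination, and fix $\kappa$. The two benchmarks below are standard. We derive them briefly for our class of sources.

**LMS.** On the quiet source, LMS with step $\mu$ satisfies $\zeta_{t+1}=(1-2\mu+\mu^2m)\zeta_t+\mu^2m$, so $J\ge\mu m/2$. Now let $\mu\le1/2$, and alternate between quiet and $1$-active periods of length $T$. The mean weight error is multiplied by $1-\mu$ at each step and jumps by $a=1/2$ at each switch. Its size is at least $a/2$ either just before or just after each switch, so $J\ge c\min\{1,1/(\mu T)\}$. For every step size, therefore,
$$J\ge c\min\{1,\sqrt{m/T}\}.$$

**Fixed-share EG** [7,8]. Run EG with $U=1$ and $\eta\le1$, and after each step replace $z$ by $(1-1/T)z+\mathbf 1/(2mT)$. Represent $w_t^o$ by a point $z_t^o$ of the simplex, spreading the unused mass uniformly. Consider the nonnegative potential $-E\sum_jz_t^{o(j)}\ln z_t^{(j)}$. Its increase is at most

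- $-\eta\zeta_t/2+\eta^2/2$ in the EG step,
- $2/T$ in the sharing step,
- $2\nu_t\ln(2mT)$ when the target moves.

Summing, and taking $\eta=\sqrt{\ln(2mT)/T}$ when this is at most one, gives $J\le13\sqrt{\ln(2mT)/T}$.

In the range (4), these bounds compare as follows.

| Weight update | Steady-state error $J$ |
|---|---|
| LMS, any step size | $\Omega(\min\{1,\sqrt{m/T}\})$ |
| EG, radius as in Theorem 2(b) | $O((m\ln m/T^2)^{1/3})$ |
| Best Bregman update | $\Theta((m/T^2)^{1/3})$ |
| Fixed-share EG (not order-blind) | $O(\sqrt{\ln(mT)/T})$ |

The bounds for LMS, EG and fixed share, and the lower bound of Theorem 1, also hold outside (4) under their own stated conditions. To bring the error below a small constant, LMS needs $T\gtrsim m$. Every Bregman update needs $T\gtrsim\sqrt m$, and EG succeeds with $T$ of order $\sqrt{m\ln m}$. Fixed share succeeds with $T$ of order $\ln m$.

The radius in Theorem 2(b) is of order $(m^2/(T\ln m))^{1/3}$ in the range (4), which can be far larger than the norm of the target. This is consistent with the experiments in [1] that compare EG with LMS, where radii of 100 and 500 are used for a combination of norm about one.

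## 6 Conclusion

For independent samples with bounded, well-conditioned inputs, we have shown that no Bregman update tracks sparse mixtures with a worst-case steady-state error that depends only logarithmically on the number of constituents. In the range (4), the best achievable error has order $\min\{u^2,(mu^2/T^2)^{1/3}\}$. Relative entropy with a barrier attains this order, and EG comes within a factor $O(\ln^{1/3}m)$. Any further improvement in this range must use the order of the past input–error pairs, as fixed share does.

Our upper bounds assume that $u$ and $T$ are known, and they do not cover temporally dependent constituent outputs. In the sources used for the lower bound, the minimum mean-square error switches between $1$ and $1-a^2$; we have not treated a noise variance held exactly constant. For $T\gg m^2/u^2$, the term $(u\nu L)^{1/2}$ dominates our upper bound, and the optimal order remains open.
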